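# A direct convergence proof for an Uzawa-type method for variational inequalities with a gradient constraint

Claude

*Autonomous unpublished manuscript*

## 1. The diffusion-convection variational inequality

The problem is to find $u\in K=\{v\in H_0^1(\Omega):|\nabla v|\leqslant1\}$ such that

$$\int_\Omega a\,g_1(\nabla u)\cdot\nabla(v-u)\,dx+\int_\Omega b\,g_2(u,\nabla u)(v-u)\,dx\geqslant\int_\Omega f(v-u)\,dx\quad\forall v\in K.\tag{1}$$

The domain $\Omega\subset\mathbb R^2$ is a bounded polygon, $f\in L_2(\Omega)$, $a,b\in L_\infty(\Omega)$ and $a\geqslant a_0>0$.

**Assumptions.** The function $g_1$ is continuous. For all $s_1,s_2\in\mathbb R$ and $|t_1|,|t_2|\leqslant1$,

$$\begin{gathered}(g_1(t_1)-g_1(t_2))\cdot(t_1-t_2)\geqslant\sigma_0|t_1-t_2|^2,\\ |g_2(s_1,t_1)-g_2(s_2,t_2)|\leqslant\beta_1|s_1-s_2|+\beta_2|t_1-t_2|.\end{gathered}\tag{2}$$

Let $c_f$ be the Friedrichs constant, so that $\|v\|_{L_2}\leqslant c_f\|\nabla v\|_{L_2}$ on $H_0^1(\Omega)$. We require

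$$\sigma:=m-c_1-c_2>0,\quad\text{where }\ m=a_0\sigma_0,\quad c_1=\|b\|_\infty\beta_1c_f^2,\quad c_2=\|b\|_\infty\beta_2c_f.\tag{3}$$

**The result.** In [A. Lapin, *Easily implemented iterative solution methods for a class of variational inequalities*], cited below as [L], the finite element approximation of (1) is solved by an Uzawa-type method with explicit treatment of convection. The main result on this method, [L, Theorem 2], is that under (2) and (3) it converges for every step $0<\tau<r=2m-c_2$.

We prove this theorem in Sections 2 and 3. The convergence estimate comes from squaring one identity between vectors. The only non-elementary tool is Brouwer's fixed point theorem, which is needed for solvability alone.

Sections 4 and 5 are supplements, and the main proof does not use them. Section 4 covers the two-stage method with a sufficiently accurate inner solver. Section 5 shows that the abstract result [L, Theorem 1], from which [L] deduces convergence, is false as stated there, and proves a corrected version.

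## 2. Finite element approximation and the saddle point problem

Fix a conforming triangulation of $\Omega$. Let $V_h\subset H_0^1(\Omega)$ consist of the continuous piecewise linear functions, and let $a_h,b_h,f_h$ be the elementwise means of $a,b,f$. Let $H$ be the space of piecewise constant vector fields, with the $L_2$ scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Put

$$G=\nabla V_h\subset H,\qquad\mathcal K=\{p\in H:|p|\leqslant1\text{ in }\Omega\},$$

and let $\Pi$ be the orthogonal projector onto $G$. A function in $V_h$ is determined by its gradient. The set $\mathcal K$ is convex and compact, and it contains a ball $\|z\|\leqslant\varepsilon$ with $\varepsilon>0$.

**Operator form.** Define $k_1:\mathcal K\to H$ and $k_2:G\times\mathcal K\to G$ by

$$k_1(p)=a_hg_1(p),\qquad(k_2(\nabla u,p),\nabla v)=\int_\Omega\big(b_hg_2(u,p)-f_h\big)v\,dx\quad\forall v\in V_h.$$

In terms of $p=\nabla u_h$, the discrete variational inequality is

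$$p\in G\cap\mathcal K,\qquad(k_1(p)+k_2(p,p),z-p)\geqslant0\quad\forall z\in G\cap\mathcal K.\tag{4}$$

Let $\theta$ be the indicator function of $\mathcal K$. The inclusion $\lambda\in(k_1+\partial\theta)(p)$ means that $p\in\mathcal K$ and $(k_1(p)-\lambda,z-p)\geqslant0$ for all $z\in\mathcal K$. Adding two such inequalities and using (2), we get

$$(\lambda-\lambda',p-p')\geqslant m\|p-p'\|^2\quad\text{if }\lambda\in(k_1+\partial\theta)(p),\ \lambda'\in(k_1+\partial\theta)(p').\tag{5}$$

From (2) and the Cauchy–Schwarz and Friedrichs inequalities,

$$\|k_2(w,p)-k_2(w',p')\|\leqslant c_1\|w-w'\|+c_2\|p-p'\|.\tag{6}$$

By the same bounds, two solutions of (4) satisfy $\sigma\|p-p'\|^2\leqslant0$. So (4) has at most one solution.

**The saddle point problem** is to find $(p,\lambda)$ such that

$$p\in G,\qquad\lambda\in(k_1+\partial\theta)(p),\qquad\lambda+k_2(p,p)\perp G.\tag{7}$$

Its component $p$ solves (4), because $(k_2(p,p),z-p)=-(\lambda,z-p)$ for $z\in G$.

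We use Brouwer's theorem in the form given in [P. Hartman and G. Stampacchia, 1966]:

**(B)** *Let $C$ be a nonempty compact convex subset of a Euclidean space $X$, and let $\Phi:C\to X$ be continuous. Then some $x\in C$ satisfies $(\Phi(x),z-x)\geqslant0$ for all $z\in C$.*

Indeed, any fixed point of $x\mapsto\operatorname{Proj}_C(x-\Phi(x))$ has this property.

**Lemma 1** *Under assumptions* (2) *and* (3), *problem* (7) *has a solution.*

*Proof.* Put $F(p)=k_1(p)+k_2(\Pi p,p)$ and $M=\max_{p,z\in\mathcal K}(F(p),z-p)$. Let $Z$ be the closed ball in $G^\perp$ with centre $0$ and radius $1+M/\varepsilon$. Apply (B) to the map $(p,\eta)\mapsto(F(p)-\eta,\,p)$ on $\mathcal K\times Z$. We obtain $(p,\eta)$ with

$$(F(p)-\eta,z-p)\geqslant0\quad\forall z\in\mathcal K,\qquad(p,\zeta-\eta)\geqslant0\quad\forall\zeta\in Z.$$

Taking $\zeta=0$ gives $(p,\eta)\leqslant0$. The first inequality then gives $(\eta,z)\leqslant M$ for all $z\in\mathcal K$, so $\|\eta\|\leqslant M/\varepsilon$. Hence $\eta$ is an interior point of $Z$ in $G^\perp$, and the second inequality forces $p\perp G^\perp$, that is, $p\in G$. Now $p$ and $\lambda=\eta-k_2(p,p)$ satisfy (7). $\square$

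## 3. The iterative method and its convergence

Set

$$r=2m-c_2=2c_1+c_2+2\sigma.$$

Starting from $u^0\in V_h$ and $\lambda^0\in H$, and writing $w^k=\nabla u^k\in G$, the method computes $p^{k+1}$, $w^{k+1}$ and $\lambda^{k+1}$ in turn from

$$\begin{gathered}\lambda^k\in(k_1+\partial\theta)(p^{k+1}),\\ \lambda^k+r(w^{k+1}-p^{k+1})+k_2(w^k,p^{k+1})\perp G,\\ \lambda^{k+1}=\lambda^k+\tau(w^{k+1}-p^{k+1}).\end{gathered}\tag{8}$$

**Implementation.** The first line splits into two-dimensional problems, one for each triangle. It is solvable by (B), and the solution is unique by (5). The second line is a discrete Poisson equation for $u^{k+1}$, so it is uniquely solvable too.

**Remark 1** This is method (8) of [L] written without coordinates. The matrix form is recovered in an elementwise $L_2$-orthonormal basis of $H$. There the mass matrix $M_p$ is the identity, $L$ is the gradient, and $L^TL$ is the stiffness matrix. We have corrected two misprints. The load $f$, which is missing from [L, (8)], is included in $k_2$. The sign in the multiplier update is the one prescribed by the general scheme [L, (13)]. Remark 2 shows that the opposite sign cannot be intended.

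**Earlier proofs and related methods.** The route taken in [L] has four parts:

1. uniform monotonicity of a transformed block operator;
2. an existence theorem for abstract constrained saddle point problems;
3. an abstract convergence theorem;
4. a check of that theorem's hypothesis, with a constant $\alpha>1$ and an auxiliary function $\rho$.

According to their abstracts, [E. Laitinen, A. Lapin and S. Lapin, 2015] and, for linear operators, [N. Kashtanov and A. Lapin, 2015] also proceed through a general saddle point theorem. Here Lemma 1 and the computation (9) below replace all four parts.

Several ingredients are known. Bounding a multiplier by means of an interior point, as in Lemma 1, is a standard device. Telescoping the squared multiplier error is the classical approach to Uzawa's method: see [C. Bertucci, 2018] for non-potential operators and [L. Badea, 2026] for a lagged term of Navier–Stokes type. The second term of our energy $E_k$ corresponds to Lapin's $\rho$. For $b=0$, potential $g_1$ and $\tau=r$, method (8) has the form of the alternating minimization algorithm of [P. Tseng, 1991], and the identity that we square is the forward-backward relation behind that algorithm.

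**Theorem 1** *Let* (2) *and* (3) *hold, and let $0<\tau<r=2m-c_2$. Then, for every initial guess, the iterates of* (8) *converge:*

$$u^k\to u_h,\qquad p^k\to\nabla u_h,\qquad\lambda^k\to\lambda^*.$$

*Here $\nabla u_h$ is the unique solution of* (4), *and $(\nabla u_h,\lambda^*)$ solves* (7).

*Proof.* Let $(p,\lambda)$ be any solution of (7). Fix $k$ and put

$$e=w^{k+1}-p,\qquad e_-=w^k-p,\qquad q=p^{k+1}-p,\qquad\mu=\lambda^k-\lambda,\qquad\nu=\mu+r(e-q).$$

By (7) and (8), the vector $\nu+k_2(w^k,p^{k+1})-k_2(p,p)$ is orthogonal to $e\in G$. Thus (5) and (6) give

$$(\mu,q)\geqslant m\|q\|^2,\qquad(\nu,e)\leqslant\big(c_1\|e_-\|+c_2\|q\|\big)\|e\|.$$

Square the identity

$$\nu-re=\mu-rq,$$

insert these two bounds, and use $2st\leqslant s^2+t^2$:

$$\begin{aligned}\frac{\|\nu\|^2-\|\mu\|^2}{r}&=2(\nu,e)-r\|e\|^2-2(\mu,q)+r\|q\|^2\\ &\leqslant c_1\|e_-\|^2+(c_1+c_2-r)\|e\|^2+(c_2+r-2m)\|q\|^2\\ &=c_1\|e_-\|^2-(c_1+2\sigma)\|e\|^2.\end{aligned}\tag{9}$$

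The choice $r=2m-c_2$ is exactly what cancels $\|q\|^2$. Since $\lambda^{k+1}-\lambda=\mu+\tau(e-q)$, the left-hand side of (9) equals

$$2(\mu,e-q)+r\|e-q\|^2=\frac{\|\lambda^{k+1}-\lambda\|^2-\|\lambda^k-\lambda\|^2}{\tau}+(r-\tau)\|e-q\|^2.$$

So, with $E_k=\tau^{-1}\|\lambda^k-\lambda\|^2+c_1\|w^k-p\|^2$, inequality (9) reads

$$E_{k+1}+2\sigma\|w^{k+1}-p\|^2+(r-\tau)\|w^{k+1}-p^{k+1}\|^2\leqslant E_k.\tag{10}$$

Summing over $k$ shows that $w^k\to p$ and $p^k\to p$. In particular, $u^k\to u_h$.

By (10), the sequence $\lambda^k$ is bounded. Let $\lambda^*$ be a limit point. Passing to the limit in the first two lines of (8), we see that $(p,\lambda^*)$ solves (7). We may therefore take $\lambda=\lambda^*$ above. Then $E_k$ is non-increasing and has a subsequence tending to zero, so $\lambda^k\to\lambda^*$. $\square$

**Remark 2** The theorem does not extend to $\tau=r$. Take $a=1$, $b=f=0$ and $g_1(t)=t$, so that $m=1$ and $r=2$. Let $\lambda^0$ be a constant field with $0<|\lambda^0|\leqslant1$. Constant fields are orthogonal to $G$. Hence $w^{k+1}=0$, and $p^{k+1}$ is the projection of $\lambda^k$ onto the unit disc. For $\tau=2$ this gives $p^{k+1}=(-1)^k\lambda^0$.

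In the same example, the sign printed in [L, (8)] gives $\lambda^{k+1}=\lambda^k+\tau p^{k+1}$. Then $|\lambda^k|\to\infty$ for every $\tau>0$.

## 4. The two-stage method

Suppose that the Poisson equation in (8) is solved approximately by an inner iteration started at $u^k$. Let $T$ be its error propagation matrix, with $I-T$ invertible. Define $S:G\to G$ by $S\nabla v=\nabla(I-T)^{-1}Tv$. Since $(I-T)^{-1}=I+(I-T)^{-1}T$, the resulting method [L, (15)] is (8) with the second line replaced by

$$\lambda^k+r(w^{k+1}-p^{k+1})+rS(w^{k+1}-w^k)+k_2(w^k,p^{k+1})\perp G.\tag{11}$$

**Theorem 2** *Let the assumptions of Theorem* 1 *hold, and let $\|S\|\leqslant\delta<\sigma/(2r)$. Then the conclusion of Theorem* 1 *holds for the two-stage method.*

*Proof.* Equation (11) determines $w^{k+1}$, because $I+S$ is invertible. In the proof of Theorem 1, the bound for $2(\nu,e)$ acquires the term

$$-2r(S(e-e_-),e)\leqslant r\delta\big(3\|e\|^2+\|e_-\|^2\big).$$

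Hence (10) holds with $c_1+r\delta$ in place of $c_1$ in $E_k$, and with $\sigma-2r\delta>0$ in place of $\sigma$. The rest of the proof is unchanged. $\square$

With $\gamma=\delta^2$, this contains [L, Theorem 3], which assumes that $\gamma$ is sufficiently small and that $\tau<(1-4\gamma^{1/2})r$.

## 5. The general constrained saddle point problem

In this section all spaces are Euclidean. Theorem 1 of [L] concerns the problem

$$Ax+\partial\psi(x)-B^T\lambda\ni f,\qquad Bx=g,\tag{12}$$

and the method

$$A(x^{k+1},x^k)+\partial\psi(x^{k+1})-B^T\lambda^k\ni f,\qquad\lambda^{k+1}=\lambda^k-\tau D^{-1}(Bx^{k+1}-g),\tag{13}$$

where $\tau>0$ and $D=D^T>0$. Its assumptions are the following.

- **(i)** The map $A(x,y)$ is continuous, and $Ax=A(x,x)$ is strictly monotone and coercive.
- **(ii)** The rows of $B$ are independent. The function $\psi$ is proper, convex and lower semicontinuous, and $Bx_0=g$ for some $x_0\in\operatorname{int}\operatorname{dom}\psi$.
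- **(iii)** There are $\alpha>1$ and a continuous $\rho\geqslant0$ with $\rho(0)=0$ such that, for all $x_1,x_2,y_1,y_2$ and $\xi=x_1-x_2$, $\eta=y_1-y_2$,

$$(A(x_1,y_1)-A(x_2,y_2),\xi)\geqslant\frac{\alpha\tau}{2}(D^{-1}B\xi,B\xi)+\rho(\xi)-\rho(\eta).\tag{14}$$

It asserts that (12) is solvable and that (13) converges from every initial guess. The second assertion fails. This concerns the statement in [L] only; we make no claim about the formulations in the journal papers.

**Counterexample.** Write $x=(x',x'')\in\mathbb R^2$ and take

$$A(x,y)=(2x',\,x''+y''),\qquad Bx=x',\qquad\rho(x)=\tfrac12\|x\|^2,$$

with $\psi=0$, $f=0$, $g=0$, $D=\tau=1$ and $\alpha=2$. Then $Ax=2x$, and (i) and (ii) hold. The left-hand side of (14) minus the right-hand side is

$$\tfrac12\big[(\xi')^2+(\eta')^2+(\xi''+\eta'')^2\big]\geqslant0,$$

so (iii) holds as well. But (13) gives $(x^{k+1})''=-(x^k)''$, and the method diverges whenever $(x^0)''\ne0$.

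The next theorem identifies the missing condition.

**Theorem 3** *Assume* (i)–(iii). *Then* (12) *has a solution, and its component $x$ is unique. A sequence satisfying* (13) *converges to a solution if and only if $x^{k+1}-x^k\to0$. It always converges to a solution in either of these cases:*

- (a) *$A(x,y)$ does not depend on $y$;*
- (b) *inequality* (14) *holds with an additional term $\kappa\|\xi\|^2$, $\kappa>0$, on the right.*

*Proof. Solvability.* Let $\Psi$ be the sum of $\psi$ and the indicator function of $\{Bx=g\}$. For a continuous monotone $A$ and a proper convex lower semicontinuous $\Psi$, the operator $A+\partial\Psi$ is onto provided that

$$\frac{(Ax,x-x_0)+\Psi(x)}{\|x\|}\to\infty\quad\text{as }\|x\|\to\infty$$

for some $x_0\in\operatorname{dom}\Psi$ [I. Ekeland and R. Temam, 1976, Ch. II, Theorem 3.1]. This condition holds here, because $\Psi$ has an affine minorant and monotonicity gives

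$$2(Ax,x-x_0)\geqslant(Ax,x)+(A(2x_0),x-2x_0).$$

Subdifferentials of proper convex functions add when the relative interiors of their domains meet [R. T. Rockafellar, 1970, Theorem 23.8]. So $\partial\Psi=\partial\psi+\operatorname{range}B^T$ on $\{Bx=g\}$, and (12) has a solution $(x,\lambda)$. Strict monotonicity makes $x$ unique.

*Energy estimate.* Put $e_k=x^k-x$ and $\mu_k=\lambda^k-\lambda$. Monotonicity of $\partial\psi$ gives

$$(A(x^{k+1},x^k)-Ax,e_{k+1})\leqslant(\mu_k,Be_{k+1}).\tag{15}$$

Square $\mu_{k+1}=\mu_k-\tau D^{-1}Be_{k+1}$ in the $D$-norm and use (14) and (15). For $E_k=(D\mu_k,\mu_k)+2\tau\rho(e_k)$ we obtain

$$E_{k+1}+(\alpha-1)\tau^2(D^{-1}Be_{k+1},Be_{k+1})\leqslant E_k.$$

Thus $\mu_k$ is bounded and $Be_k\to0$. In case (b) the left-hand side gains the term $2\tau\kappa\|e_{k+1}\|^2$, so $x^k\to x$.

*Convergence of $x^k$ in the other cases.* Suppose that $x^{k+1}-x^k\to0$ or that (a) holds. Suppose also that $\|e_{k+1}\|>\delta>0$ along a subsequence. For these $k$ put

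$$z_k=x+\delta\,\frac{e_{k+1}}{\|e_{k+1}\|},\qquad y_k=z_k+x^k-x^{k+1}.$$

Apply (14) to the pairs $(x^{k+1},x^k)$ and $(z_k,y_k)$. Here $\xi=\eta$ is a positive multiple of $e_{k+1}$. The terms with $\rho$ cancel, and we get $(A(x^{k+1},x^k)-A(z_k,y_k),e_{k+1})\geqslant0$. Together with (15), this gives

$$(A(z_k,y_k)-Ax,z_k-x)\leqslant|(\mu_k,Be_{k+1})|\to0.$$

A limit point $z$ of $z_k$ therefore satisfies $\|z-x\|=\delta$ and $(Az-Ax,z-x)\leqslant0$. This contradicts strict monotonicity, so $x^k\to x$.

*Convergence of $\lambda^k$.* The graph of $\partial\psi$ is closed, so any limit point $\lambda^*$ of $\lambda^k$ gives a solution $(x,\lambda^*)$ of (12). With $\lambda=\lambda^*$, the non-increasing sequence $E_k$ has a subsequence tending to zero. Hence $\lambda^k\to\lambda^*$.

Finally, the condition $x^{k+1}-x^k\to0$ is clearly necessary for convergence. $\square$
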